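# Sharp Limits of Robust Estimation of Average Treatment Effects from Panel Data with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust an estimator of the average treatment effect (ATE) from panel data can be when the effect varies over time. We use the regression model of Roychowdhury, Ganguly and Ghosh, with a fixed number of uncontaminated controls and independent $\mathcal N(0,\sigma^2)$ errors subject to $\epsilon$-contamination. The effects are independent and identically distributed, bounded, and independent of the errors. If only the post-treatment errors are contaminated, the minimax asymptotic bias is $(2+o(1))\,\sigma\epsilon\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}$ as $\epsilon\to0$, so the usual $O(\epsilon)$ bias is unattainable. Suppose instead that the same unknown contamination acts in both periods, with $n$ post-treatment and at least proportionally many pre-treatment observations. Then the minimax rate is $\log n/(\sqrt n\log\log n)$ for every fixed $\epsilon\in(0,1/2)$, and root-$n$ estimation is possible if and only if $\epsilon=O((\log\log n)^3/(\log n)^2)$. We find the exact asymptotic minimax risk when $\epsilon\to0$ and the controls have the same limiting means in both periods. These risk bounds are attained, up to an arbitrarily small relative loss, by an explicit estimator that uses neither $\epsilon$ nor $\sigma$ and yields asymptotically valid tests.

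## 1 Introduction

The effect of a policy on one unit is often assessed by predicting its untreated outcomes from a panel of control units. Hsiao, Ching and Wan [7] proposed to learn this prediction by least squares before the intervention and to average the prediction errors after it. Li and Bell [13] developed the asymptotic theory of this HCW estimator of the average treatment effect (ATE).

Roychowdhury, Ganguly and Ghosh [17] replaced least squares by the minimum density power divergence estimator (MDPDE). Their Mean-MDPDE resists outlying responses before the treatment, at the price of a variance inflation factor $v_\beta(\alpha)>1$. They found that its influence function is unbounded for outliers after the treatment. For that case they proposed a Median-MDPDE, which they studied by simulation.

The difficulty after the treatment is that the effects are heterogeneous. The ATE is the mean of an unknown, possibly skewed, distribution, and the usual robust summaries estimate something else. The present paper asks how much of this difficulty *any* estimator can remove. We consider contaminated normal errors, clean controls, and independent and identically distributed (IID) effects that are independent of the errors.

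For contamination confined to the post-treatment period, as in [17, Section 6.2], and bounded effects, we show that the minimax bias is asymptotic to
$$
2\sigma\epsilon\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}},\qquad \epsilon\to0 .
$$
Hence no modification of the Mean-MDPDE has bias $O(\epsilon)$ uniformly over bounded effects.

We also study *persistent* contamination, where one unknown mechanism produces the outliers in both periods. The estimators of [17] are not uniformly consistent here, but the bias can be removed at every fixed $\epsilon<1/2$. Let $n$ be the number of post-treatment observations, and let the pre-treatment period be at least proportionally long. For bounded effects, stable control means and $\epsilon\to0$, the exact first-order price of robustness is that $\sigma^2$ in the HCW variance is multiplied by
$$
1+\frac{\epsilon}{8\log(1/\epsilon)}\left(\frac{\log n}{\log\log n}\right)^2 .
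$$

Both logarithmic factors are caused by heterogeneity. With a constant effect, the first problem is Huber's location problem [8], whose minimax bias has order $\epsilon$. The second becomes a two-sample shift problem, for which Athey et al. [1] give efficient root-$n$ estimators under thick tails; they also cover parametric effects.

The closest work to our bias theorem is by Jung and Gao [11], who study contaminated Gaussian mixtures under Hellinger loss for the density. We borrow their use of truncated Hermite expansions, restricted-range inequalities and moment matching, along with the two-point argument of [8, 4]. Our target is the mean, for which we obtain the exact constant.

For persistent contamination we use ratios of empirical characteristic functions, as in deconvolution with an auxiliary error sample [15, 10]. Heckman, Smith and Clements [6] applied deconvolution to treatment effects. Cai and Jin [3] and Kotekal and Gao [12] obtained lower bounds for null estimation by Fourier cancellation. Our lower bound combines a band-limited contaminated error law with superoscillation [2], the ability of a band-limited function to oscillate locally faster than its band limit. To our knowledge, the two displayed formulas are new.

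Section 2 describes the model and the estimator. Section 3 gives the minimax risk under persistent contamination, and Section 4 gives tests. Section 5 treats post-treatment contamination, and Section 6 concludes. The longer proofs are in Appendices A–C.

## 2 Robust Estimation of ATE with Heterogeneous Effects

### 2.1 Model Set-up

There are $N$ units, with $N$ fixed, observed for $T_1$ periods before and $n=T_2$ periods after the first unit is treated. Let $\widetilde{\boldsymbol y}_t$ contain the control outcomes, and put $\boldsymbol x_t=(1,\widetilde{\boldsymbol y}_t')'$. As in [17],
$$
y_{1t}=\delta_1+\boldsymbol\delta'\widetilde{\boldsymbol y}_t+\eta_{1t}+\Delta_{1t}\mathbf 1\{t>T_1\},\tag{2.1}
$$
and the ATE is $\Delta_1=E(\Delta_{1t})$. Fix $\sigma>0$, $0<\tau\le B$ and $\theta\in[0,1)$. We make the following assumptions.

**(B1)** The $\boldsymbol x_t$ are non-random and uniformly bounded. Whenever $m\to\infty$ with $m\le T_1$, we have $m^{-1}\sum_{t\le m}\boldsymbol x_t\boldsymbol x_t'\to\boldsymbol\Sigma_x$, a positive definite matrix. Also $\bar{\boldsymbol x}=n^{-1}\sum_{t>T_1}\boldsymbol x_t\to\boldsymbol\mu$ and $n/T_1\to\omega\in[0,\infty)$.

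**(B2)** The errors are independent. The effects are IID and independent of the errors. Their law $G$ belongs to
$$
\mathcal G_\theta=\Big\{G:\ \operatorname{Var}(G)\le\tau^2,\ \ \textstyle\int|x|^m\,dG\le(Bm^\theta)^m\text{ for }m=1,2,\dots\Big\}.
$$

Thus $\theta=0$ means $|\Delta_{1t}|\le B$, while $\theta=1/2$ allows sub-Gaussian effects. Put $\kappa=\boldsymbol\mu'\boldsymbol\Sigma_x^{-1}\boldsymbol\mu$. Then $\kappa\ge1$, with equality when the controls have the same limiting means in both periods.

Let $\mathcal F_\epsilon$ be the set of laws $(1-\epsilon)\mathcal N(0,\sigma^2)+\epsilon Q$, with $Q$ arbitrary. Under **persistent contamination**, all errors have the same law $F\in\mathcal F_\epsilon$. Under **post-treatment contamination**, the errors are $\mathcal N(0,\sigma^2)$ up to time $T_1$ and have law $F\in\mathcal F_\epsilon$ afterwards.

We write $f$ for the standard normal density and $\wedge_x$ for the point mass at $x$. For a signed measure $\nu$, we write $\varphi_\nu(s)=\int e^{isx}d\nu(x)$, and $\|\nu\|$ for its total variation norm. Put $\ell=\log n$ and
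$$
k_n=\frac{\log n}{2(1-\theta)\log\log n},\qquad v_n(\epsilon)=1+\frac{\epsilon\,k_n^2}{2\log(1/\epsilon)},\qquad v_n(0)=1.\tag{2.2}
$$

### 2.2 A New ATE Estimator for Persistent Contamination

The ratio of the post-treatment to the pre-treatment characteristic function of the residuals estimates $\varphi_G$, and $\Delta_1=\operatorname{Im}\varphi_G'(0)$. We differentiate this ratio by a smoothed version of M. Riesz's interpolation formula [16].

Fix $\gamma\in(0,1)$ and put $K=\lceil k_n/(1-\gamma)^2\rceil$. For $S>0$ and $j\ge1$, define
$$
z_j=(j-\tfrac12)\pi,\qquad a_j=\frac{2(-1)^{j-1}}{z_j^2}\left(\frac{\sin(\gamma z_j/8)}{\gamma z_j/8}\right)^8,\qquad s_j=S\sin\frac{z_j}K,\qquad L=\frac KS .
$$
The nodes $s_j$ take at most $2K$ distinct values, and $\sum_j|a_j|\le1$.

**Lemma 2.1.** *Every odd polynomial $P$ of degree at most $(1-\gamma)K$ satisfies $L\sum_ja_jP(s_j)=P'(0)$.*

**Proof.** The series $\sum_j2(-1)^{j-1}z_j^{-2}\sin(z_jx)$ is the triangular wave equal to $x$ on $[-1,1]$. Convolving it eight times with the uniform law on $[-\gamma/8,\gamma/8]$ gives $\sum_ja_j\sin(z_jx)=x$ for $|x|\le1-\gamma$. Write $P(S\sin\vartheta)=\sum_{m\le(1-\gamma)K}c_m\sin m\vartheta$. Then $\sum_ja_jP(s_j)=\sum_mc_mm/K=SP'(0)/K$. $\square$

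The estimator is computed in three steps.

1. Fit (2.1) by least absolute deviations to the first $n_0=\lceil n^{3/4}\rceil$ periods. With the fitted slope $\check{\boldsymbol\delta}$, put $r_t=y_{1t}-\check{\boldsymbol\delta}'\widetilde{\boldsymbol y}_t$ for all $t$.

2. Put $M=\lceil\log\log n\rceil$. Take the largest $S\in\{1/M,2/M,\dots,M\}$ such that $|n_0^{-1}\sum_{t\le n_0}e^{is_jr_t}|\ge2\ell^{-3}$ for all $j$. If there is none, take $S=1/M$.

3. For $t\in I=\{n_0+1,\dots,T_1\}$, put $w_t=\bar{\boldsymbol x}'(\sum_{u\in I}\boldsymbol x_u\boldsymbol x_u')^{-1}\boldsymbol x_t$. Define
$$
\widehat\varphi_1(s)=\sum_{t\in I}w_te^{isr_t},\qquad\widehat\varphi_2(s)=\frac1n\sum_{t>T_1}e^{isr_t},\qquad
\widehat\Delta_1=L\sum_ja_j\operatorname{Im}\frac{\widehat\varphi_2(s_j)}{\widehat\varphi_1(s_j)}.\tag{2.3}
$$

We truncate $\widehat\Delta_1$ to $[-\ell,\ell]$, and set it to zero if a denominator vanishes. The procedure uses $\gamma$ and $\theta$, but not $\epsilon$, $\sigma$, $\tau$ or $B$.

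**Remark 2.1 (Existing estimators).** The HCW estimator and every Mean-MDPDE equal the average post-treatment error plus a term independent of it. Take $Q$ normal with variance tending to infinity. Their error then exceeds any given bound with limiting probability at least $1-(1-\epsilon)^n$.

The Median-MDPDE targets a median, which can differ from $\Delta_1$ even at $\epsilon=0$. For example, $G=\frac23\wedge_{-b}+\frac13\wedge_{2b}$ with $b>0$ has mean zero. Yet $\mathcal N(0,\sigma^2)*G$ has a negative median, because the standard normal distribution function $\Phi$ is strictly concave on $[0,\infty)$.

## 3 Asymptotic Minimax Risk under Persistent Contamination

Define
$$
R_n(\epsilon)=\inf_{\widetilde\Delta}\ \sup_{\delta_1,\boldsymbol\delta,\,F\in\mathcal F_\epsilon,\,G\in\mathcal G_\theta}n\,E(\widetilde\Delta-\Delta_1)^2 .
$$
The infimum is over all estimators, including those that use $\epsilon$, $\sigma$, $\tau$ and $B$. Suprema in this section and the next are over the same parameters.

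### 3.1 Properties of the Proposed Estimator

**Theorem 3.1.** *Assume (B1), (B2) and persistent contamination with $\epsilon=\epsilon_n\le\bar\epsilon<1/2$. Then $\sup nE(\widehat\Delta_1-\Delta_1)^2=O(k_n^2)$. If $\epsilon_n\to0$, then*
$$
\sup nE(\widehat\Delta_1-\Delta_1)^2\le(1+o(1))\left[\tau^2+(1+\omega\kappa)\sigma^2\left\{1+\frac{v_n(\epsilon_n)-1}{(1-\gamma)^4}\right\}\right].
$$

At $\epsilon=0$ the bound is $\tau^2+(1+\omega\kappa)\sigma^2$. This is the HCW variance $\Sigma(0)$ of [17] for effects of variance $\tau^2$. Protection against persistent contamination therefore costs nothing to first order under pure data.

### 3.2 The Lower Bound

**Theorem 3.2.** *Assume (B1), (B2) and persistent contamination with $\epsilon_n\to0$. Then*
$$
R_n(\epsilon_n)\ge(1-o(1))\left[\tau^2+(1+\omega)\sigma^2v_n(\epsilon_n)\right].
$$
*This holds even if $\boldsymbol\delta$ is known.*

The idea is as follows. Contamination can cancel the normal characteristic function at all frequencies beyond $S\approx\sigma^{-1}\sqrt{2\log(1/\epsilon)}$. On the remaining band, a small perturbation of an admissible effect law can imitate rare effects of size $L\approx k_n/S$. Outliers at distance $L$ then carry information about the ATE and cannot be discarded. They add $\epsilon L^2$ to the error variance.

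**Corollary 3.3.** *Assume (B1), (B2) and persistent contamination. Put $\epsilon_n^*=(\log\log n)^3/(\log n)^2$.*

*(a) If $\epsilon_n\to0$, and $\kappa=1$ or $\omega=0$, then $R_n(\epsilon_n)\sim\tau^2+(1+\omega)\sigma^2v_n(\epsilon_n)$.*

*(b) For every fixed $\epsilon\in(0,1/2)$, $R_n(\epsilon)\asymp(\log n/\log\log n)^2$.*

*(c) $R_n(\epsilon_n)=O(1)$ if and only if $\epsilon_n=O(\epsilon_n^*)$.*

**Proof.** Part (a) follows from the two theorems by letting $\gamma\downarrow0$.

Theorem 3.2 holds for every sequence $\epsilon_n\to0$. Hence there is an $\epsilon_0>0$ such that, for all large $n$, $R_n(\epsilon)\ge\sigma^2v_n(\epsilon)/2$ for all $\epsilon\le\epsilon_0$. Since $R_n$ is nondecreasing in $\epsilon$, this and Theorem 3.1 give (b).

For fixed $d>0$, (2.2) gives $v_n(d\epsilon_n^*)\to1+d/\{16(1-\theta)^2\}$. The two theorems and monotonicity give (c). $\square$

## 4 Application in Robust Testing of Hypotheses on ATE

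Define the estimated influence values
$$
\widehat\psi_t=L\sum_ja_j\operatorname{Im}\frac{e^{is_jr_t}}{\widehat\varphi_1(s_j)}\quad(t>T_1),\qquad
\widehat\psi_t=L\sum_ja_j\operatorname{Im}\frac{e^{is_jr_t}\widehat\varphi_2(s_j)}{\widehat\varphi_1(s_j)^2}\quad(t\in I),
$$
taken as zero if a denominator vanishes. Put
$$
\widehat\Sigma=\frac1n\sum_{t>T_1}(\widehat\psi_t-\widehat\Delta_1)^2+n\sum_{t\in I}w_t^2(\widehat\psi_t-\widehat\Delta_1)^2+\frac1\ell .
$$

**Theorem 4.1.** *Assume (B1), (B2) and persistent contamination with $\epsilon\le\bar\epsilon<1/2$. For every $z>0$,*
$$
\limsup_{n\to\infty}\ \sup P\Big(\sqrt n\,|\widehat\Delta_1-\Delta_1|>z\,\widehat\Sigma^{1/2}\Big)\le2\{1-\Phi(z)\}.
$$
*Moreover, $\widehat\Sigma=O_p(k_n^2)$ uniformly.*

Consequently, the Wald-type test of $H_0:\Delta_1=\Delta_{10}$ keeps its asymptotic level without knowledge of $\epsilon$. Its power tends to one whenever $\sqrt n|\Delta_1-\Delta_{10}|/k_n\to\infty$.

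## 5 Theoretical Study of Robustness: Post-Treatment Contamination

Now let the pre-treatment errors be clean and the effects bounded. The pre-treatment data identify $\delta_1$, $\boldsymbol\delta$ and $\sigma$, so we regard these as known. An ATE functional $U$ is then a function of the residual law $F*G$. The minimax asymptotic bias is
$$
b(\epsilon)=\inf_U\ \sup_{F\in\mathcal F_\epsilon,\,G\in\mathcal G_0}|U(F*G)-\Delta_1| .
$$
One may instead contaminate the response itself. Let $b^*(\epsilon)$ be the same quantity for the larger class of laws $(1-\epsilon)\,\mathcal N(0,\sigma^2)*G+\epsilon Q$.

**Theorem 5.1.** *For all fixed $\sigma>0$ and $0<\tau\le B$,*
$$
b(\epsilon)\sim b^*(\epsilon)\sim2\sigma\epsilon\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}\qquad\text{as }\epsilon\to0 .
$$

The constant does not depend on $\tau$ or $B$. Thus any fixed amount of heterogeneity, however small, rules out a uniform bias of order $\epsilon$. The lower bound constructs two models under which the whole panel has the same distribution, so it applies to every estimator at every sample size.

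## 6 Concluding Remarks

Under our assumptions, the estimators of [17] can be improved considerably, and Corollary 3.3 and Theorem 5.1 say how far. The lower bounds remain valid in any larger model, including models with serial dependence or contaminated controls. We have not proved the upper bounds in such models.

The estimator (2.3) relies on the error law being the same in both periods, so it does not replace the Mean-MDPDE when only the pre-treatment data are contaminated. The approximations involve iterated logarithms and may be inaccurate for short panels; we have not studied finite-sample performance. The exact constant in $R_n(\epsilon)$ remains open for fixed $\epsilon$, and also when $\omega>0$ and $\kappa>1$.

## Appendix A. Proofs of Theorems 3.1 and 4.1

In all appendices, $c$ and $C$ denote positive constants that may depend on $\sigma,\tau,B,\theta,\gamma,\bar\epsilon$ and the constants in (B1). In this appendix all bounds are uniform in $\delta_1,\boldsymbol\delta,F,G$. "With high probability" means outside an event of probability $O(n^{-2})$.

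**Step 1: the pilot slope.** A median $m_F$ of $F$ satisfies $|m_F|\le C$, because $\epsilon\le\bar\epsilon$. Consider the convex, Lipschitz criterion
$$
\boldsymbol b\mapsto n_0^{-1}\sum_{t\le n_0}\big(|\eta_{1t}-m_F-\boldsymbol x_t'\boldsymbol b|-|\eta_{1t}-m_F|\big).
$$
By (B1) and $F\ge\frac12\mathcal N(0,\sigma^2)$, its expectation is at least $c\|\boldsymbol b\|^2$ for small $\boldsymbol b$. Its summands are bounded by $C\|\boldsymbol b\|$.

Apply Hoeffding's inequality on an $n^{-1}$-net of the sphere $\|\boldsymbol b\|=n^{-1/3}$. The criterion is positive on the whole sphere except with probability $n^Ce^{-cn^{1/12}}$. By convexity, $\|\check{\boldsymbol\delta}-\boldsymbol\delta\|\le n^{-1/3}$ with high probability.

**Step 2: the bandwidth.** At most $2KM^2$ frequencies are examined. By Step 1 and Hoeffding's inequality, with high probability every modulus examined is within $\ell^{-3}$ of $|\varphi_F|$. Also,
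$$
|\varphi_F(s)|\ge(1-\epsilon)e^{-\sigma^2s^2/2}-\epsilon\ge3\ell^{-3}\quad\text{for }|s|\le S_*:=\frac1\sigma\Big(2\log\frac{1-\epsilon}{\epsilon+3\ell^{-3}}\Big)^{1/2}.
$$
For large $n$ we have $c\le S_*\le M$. Hence, with high probability,
$$
\min_j|\varphi_F(s_j)|\ge\ell^{-3},\qquad K/M\le L\le(1+o(1))K/S_* .\tag{A.1}
$$
From now on, condition on a pilot sample satisfying the conclusions of Steps 1 and 2.

**Step 3: linearization.** By (B1) and the definition of the weights,
$$
\sum_Iw_t\boldsymbol x_t=\bar{\boldsymbol x},\qquad |w_t|\le C/T_1,\qquad n\sum_Iw_t^2\to\omega\kappa .
$$
In particular, $\sum_Iw_t=1$. Adding a constant to all $r_t$ changes neither $\widehat\Delta_1$ nor $\widehat\Sigma$. We may therefore write $r_t=\xi_t+e_t$, where $\xi_t=\eta_{1t}+\Delta_{1t}\mathbf 1\{t>T_1\}$ and
$$
|e_t|\le Cn^{-1/3},\qquad\sum_{t>T_1}e_t=0,\qquad\sum_Iw_te_t=0 .
$$
Thus the contribution of the $e_t$ to $\widehat\varphi_1(s_j)$ or $\widehat\varphi_2(s_j)$ has mean $O(M^2n^{-2/3})$. By Hoeffding's inequality, its centred part is $O(M\ell n^{-5/6})$ with high probability. At every node we obtain
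$$
\widehat\varphi_1=\varphi_F+U_1+O(n^{-3/5}),\qquad\widehat\varphi_2=\varphi_F\varphi_G+U_2+O(n^{-3/5}).
$$
Here $U_1$ and $U_2$ are the corresponding centred averages of $e^{is_j\xi_t}$. Both have modulus at most $\ell/\sqrt n$ with high probability. By (A.1),
$$
\widehat\varphi_2/\widehat\varphi_1=\varphi_G+(U_2-\varphi_GU_1)/\varphi_F+O(\ell^Cn^{-3/5}).
$$

Put $k=\lfloor(1-\gamma)K\rfloor\sim k_n/(1-\gamma)$. Apply Lemma 2.1 to the Taylor polynomial of degree $k$ of $\operatorname{Im}\varphi_G(s)=E\sin(s\Delta_{1t})$. By (B2),
$$
\Big|L\sum_ja_j\operatorname{Im}\varphi_G(s_j)-\Delta_1\Big|\le L\,\frac{\{MB(k+1)^\theta\}^{k+1}}{(k+1)!}=n^{-1/\{2(1-\gamma)\}+o(1)} .\tag{A.2}
$$

Define
$$
\psi(r)=L\sum_ja_j\operatorname{Im}\frac{e^{is_jr}}{\varphi_F(s_j)},\qquad\bar\psi(r)=\int\psi(r+x)\,dG(x).
$$
With high probability the truncation is inactive and $\sqrt n(\widehat\Delta_1-\Delta_1)=Z_n+O(n^{-c})$, where
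$$
Z_n=\frac1{\sqrt n}\sum_{t>T_1}\{\psi(\xi_t)-E\psi(\xi_t)\}-\sqrt n\sum_Iw_t\{\bar\psi(\eta_{1t})-E\bar\psi(\eta_{1t})\}.
$$
The variance of $Z_n$ is
$$
\Sigma_n=\operatorname{Var}_{F*G}\psi+n\sum_Iw_t^2\operatorname{Var}_F\bar\psi .
$$
Because of the truncation, the exceptional events add only $O(\ell^2/n)$ to the normalized risk. It remains to bound $\Sigma_n$.

**Step 4: the variance.** Put $\zeta=\sum_j|a_j|z_j\,|1/\varphi_F(s_j)-1|$. Note that $L|s_j|\le z_j$ and $|a_j|\le Cj^{-10}$.

For $j\le\sqrt\ell$ we have $s_j=o(1)$, so $|\varphi_F(s_j)-1|\le2\epsilon+o(1)$. By (A.1), the remaining terms of $\zeta$ sum to $O(\ell^{-4}\ell^3)$. Hence $\zeta\le C\epsilon+o(1)$.

The function $\Psi(r)=L\sum_ja_j\sin(s_jr)$ satisfies $|\Psi|\le L$, $\Psi(0)=0$ and $|\Psi''|\le C/L$. Lemma 2.1 gives $\Psi'(0)=1$. Since $|\psi-\Psi|\le\zeta L$ and $|\psi'-\Psi'|\le\zeta$,
$$
|\psi(r)-\psi(0)|\le(1+2\zeta)L,\qquad|\psi(r)-\psi(0)-r|\le\zeta|r|+Cr^2/L.\tag{A.3}
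$$
The first inequality gives $\Sigma_n=O(L^2)=O(k_n^2)$.

Now let $\epsilon\to0$, so that $\zeta\to0$. Bound each variance by the second moment about $\psi(0)+\Delta_1$. Use the second inequality of (A.3) on the normal component of $F$, and the first on $Q$. This gives
$$
\operatorname{Var}_{F*G}\psi\le(1+o(1))(\tau^2+\sigma^2+\epsilon L^2),\qquad\operatorname{Var}_F\bar\psi\le(1+o(1))(\sigma^2+\epsilon L^2).
$$
If $\epsilon<\ell^{-5/2}$, then $\epsilon L^2=o(1)$. Otherwise $\sigma^2S_*^2\sim2\log(1/\epsilon)$, and (A.1) gives
$$
\epsilon L^2\le(1+o(1))(1-\gamma)^{-4}\sigma^2\{v_n(\epsilon)-1\}.
$$
This proves Theorem 3.1.

**Step 5: the standard error.** By Step 3, with high probability $\widehat\psi_t$ is within $O(\ell^Cn^{-1/3})$ of $\psi(\xi_t)$ for all $t>T_1$, and of $\bar\psi(\eta_{1t})$ for all $t\in I$. These variables are $O(L)$, and by (A.2) they have mean $\Delta_1+o(n^{-1/2})$. Hoeffding's inequality therefore gives, with high probability,
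$$
\widehat\Sigma=\Sigma_n+\ell^{-1}+O(n^{-1/4}).
$$
If $\Sigma_n\ge\ell^{-2}$, the Berry–Esseen theorem shows that $Z_n/\sqrt{\Sigma_n}$ is uniformly asymptotically standard normal, since the summands of $Z_n$ are $O(L/\sqrt n)$. If $\Sigma_n<\ell^{-2}$, Chebyshev's inequality gives $Z_n/\widehat\Sigma^{1/2}=o_p(1)$. Theorem 4.1 follows. $\square$

## Appendix B. Proof of Theorem 3.2

By rescaling, take $\sigma=1$. By passing to subsequences, we may treat the cases $\epsilon\ge\ell^{-2}$ and $\epsilon<\ell^{-2}$ separately. Assume the former until the last paragraph. Fix $\gamma\in(0,1)$ and, for this appendix, put
$$
S=(1+\gamma)\sqrt{2\log(1/\epsilon)},\qquad k=\lfloor(1-\gamma)k_n\rfloor,\qquad L=(1-\gamma)k/S .
$$
Then $S\to\infty$ and $S=O(\sqrt{\log\ell})$.

### B.1 A band-limited contaminated normal law

Let $\chi$ be a smooth even function, equal to 1 for $|s|\le S-1$ and to 0 for $|s|\ge S$, with $|\chi|,|\chi'|,|\chi''|\le C$. Let $f_1$ be the function with Fourier transform $(1-\chi(s))e^{-s^2/2}$. Then $\int f_1=0$. With $\rho=\epsilon^{1+\gamma}$, Fourier inversion and two integrations by parts give
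$$
(1+x^2)(|f_1(x)|+|f_1'(x)|)\le CS^3e^{-(S-1)^2/2}=o(\rho).
$$

Consider the density
$$
q(x)=\frac{\cosh1-\cos x}{\pi\sinh(1)\,(1+x^2)},\qquad\text{for which}\qquad\varphi_q(s)=\frac{\sinh((1-|s|)_+)}{\sinh1}.
$$
It satisfies $q\asymp(1+x^2)^{-1}$ and $|q'|\le Cq$. Hence $f_2=\rho q-f_1$ has integral $\rho$, and satisfies $f_2\ge\rho q/2$ and $|f_2'|\le Cf_2$.

Define the density $g=(f+f_2)/(1+\rho)$. It has three properties.

- Its transform $\varphi_g=(\chi e^{-s^2/2}+\rho\varphi_q)/(1+\rho)$ is $C$-Lipschitz and vanishes outside $[-S,S]$.
- It satisfies $g\ge f/(1+\rho)$ and $g(x)\ge\ell^{-C}/(1+x^2)$.
- Its Fisher information for location is at most $1+C\rho$, because $(f'+f_2')^2/(f+f_2)\le f'^2/f+f_2'^2/f_2$.

Next put $p=(1-\gamma)\epsilon/2$ and $\epsilon_1=2p/(1-p^2)$. For $j\in\mathbb Z$, put $\pi_j=\frac{1-p}{1+p}p^{|j|}$. For $|z|<1$, let $\Lambda_z$ give mass $\pi_j(1+z\operatorname{sgn}j)$ to the point $jL$. The identity $\pi_{j-1}-\pi_{j+1}=(p^{-1}-p)\pi_j\operatorname{sgn}j$ yields
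$$
\varphi_{\Lambda_z}(s)=\varphi_{\Lambda_0}(s)\,(1+iz\epsilon_1\sin Ls).\tag{B.1}
$$
For large $n$, $g*\Lambda_z\ge\pi_0f/(1+\rho)\ge(1-\epsilon)f$. Thus $g*\Lambda_z\in\mathcal F_\epsilon$.

### B.2 A superoscillating perturbation of the effects

Put $\tau_0=(1-\gamma)\tau$ and $h=\tau_0k^{\theta-1}$. Let $G_0$ give mass $(1-e^{-2k})/2$ to each of $\pm\tau_0$, and spread the remaining mass $e^{-2k}$ uniformly over $\{jh:|j|\le k\}$. Then $G_0$ is symmetric and $\operatorname{Var}(G_0)\to\tau_0^2$. Since $(k/m)^{\theta m}\le e^k$,
$$
\int|x|^m\,dG_0\le(1+e^{-k})(\tau_0m^\theta)^m\qquad(m\ge1).\tag{B.2}
$$

**Lemma B.1.** *There is a real antisymmetric measure $\nu\ll G_0$ with $|d\nu/dG_0|\le n^{(1-\gamma)/2+o(1)}$ such that, on $[-S,S]$,*
$$
\varphi_\nu(s)=i\{\sin(Ls)\varphi_{G_0}(s)+r(s)\},\qquad|r(s)|+|r'(s)|\le e^{-ck}.
$$

**Proof.** Let $s(z)=h^{-1}\arcsin(z\sin hS)$. Since $hS\to0$, this function is analytic on $|z|\le2$, and $s(z)/S\to z$ uniformly there.

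Choose $\zeta\in(0,1)$ with $(1-\gamma)\sinh\zeta<\zeta$. On and inside the ellipse with semi-axes $\cosh\zeta$ and $\sinh\zeta$, the odd function $A(z)=\sin(Ls(z))\varphi_{G_0}(s(z))$ satisfies
$$
|A(z)|\le e^{(L+kh)|\operatorname{Im}s(z)|}\le A_*:=e^{(1-\gamma+o(1))k\sinh\zeta}.
$$
By Bernstein's theorem [18, Theorem 8.1], its $j$-th Chebyshev coefficient has modulus at most $2A_*e^{-j\zeta}$. The derivative of the $j$-th Chebyshev polynomial is bounded by $j^2$ on $[-1,1]$. So the Chebyshev truncation $P$ of $A$ at degree $k$ is real and odd, and
$$
|P-A|+|P'-A'|\le e^{-ck}\quad\text{on }[-1,1].
$$

Write $P(\sin hs/\sin hS)=\sum_{j=1}^kb_j\sin(jhs)$, and put $\nu=\frac12\sum_jb_j(\wedge_{jh}-\wedge_{-jh})$. The derivative of $\sin hs/\sin hS$ is at most 1 in modulus for large $n$, so the claim about $r$ follows.

Finally, $|P|\le2$ on $[-1,1]$. The extremal property of Chebyshev polynomials gives $|P(z)|\le2(2|z|)^k$ for real $|z|\ge1$. Therefore
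$$
|b_j|\le4(2/\sin hS)^k\le C^kk^{(1-\theta)k}\le n^{(1-\gamma)/2+o(1)} .
$$
Each grid point has $G_0$-mass at least $e^{-2k}/(2k+1)=n^{-o(1)}$, which completes the proof. $\square$

In particular, $\nu$ has total mass zero and $\int x\,d\nu=L+o(1)$.

### B.3 A least favourable family

Put $\omega_n=n/T_1$ and $u_0=\ell/\sqrt n$. For $|u|\le u_0$, take
$$
\boldsymbol\delta=\boldsymbol0,\qquad\delta_1=-\omega_nu,\qquad F=g*\Lambda_{-\omega_nLu},\qquad\Delta_{1t}=(1+\omega_n)u+D_t,
$$
where $D_t$ has law
$$
G_u(dx)=(1+ux)\,G_0(dx)+(1+\omega_n)\epsilon_1Lu\,\nu(dx).
$$
By Lemma B.1, $dG_u/dG_0\to1$ uniformly. Hence $G_u$ is a probability measure, and by (B.2) the law of $\Delta_{1t}$ lies in $\mathcal G_\theta$ for large $n$. The ATE is exactly $V_nu$, where
$$
V_n=\operatorname{Var}(G_0)+(1+\omega_n)\Big(1+\epsilon_1L\int x\,d\nu\Big)\sim\tau_0^2+(1+\omega)(1+\epsilon_1L^2).
$$

We compare this family with an auxiliary experiment. Its pre-treatment observations have the same law as above. They can be written as $(W-\omega_nu)+J$, with independent $W\sim g$ and $J\sim\Lambda_{-\omega_nLu}$. Its post-treatment observations are $(W+u)+J+D$, with independent
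$$
W\sim g,\qquad J\sim\Lambda_{Lu},\qquad D\sim(1+ux)G_0(dx).
$$

Let $p_u$ and $p_u^*$ be the densities of a post-treatment observation minus $u$ in the original and auxiliary experiments. Put $a(s)=\epsilon_1L\sin Ls$ and $m(s)=\int xe^{isx}dG_0$. By (B.1) and Lemma B.1, on $[-S,S]$,
$$
\begin{aligned}
\varphi_{p_u}&=\varphi_g\varphi_{\Lambda_0}\,(1-i\omega_nua)\,\big\{\varphi_{G_0}+um+i(1+\omega_n)u\,(a\varphi_{G_0}+\epsilon_1Lr)\big\},\\
\varphi_{p_u^*}&=\varphi_g\varphi_{\Lambda_0}\,(1+iua)\,(\varphi_{G_0}+um).
\end{aligned}
$$
Both transforms are Lipschitz and vanish outside $[-S,S]$. Their terms of order zero and one in $u$ agree, apart from the term containing $r$. All factors and their first derivatives are $O(\ell^C)$. So the difference $d=\varphi_{p_u}-\varphi_{p_u^*}$ satisfies, almost everywhere,
$$
|d|+|d'|\le\ell^C(|u|e^{-ck}+u^2).
$$

Also $p_u^*(x)\ge\frac14g(x-\tau_0)\ge\ell^{-C}/(1+x^2)$. By Plancherel's theorem,
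$$
\int\frac{(p_u-p_u^*)^2}{p_u^*}\le\ell^C\int(|d|^2+|d'|^2)\le\ell^C\Big(\frac{e^{-2ck}}n+\frac1{n^2}\Big).
$$
The left side dominates the Kullback–Leibler divergence. By Pinsker's inequality, the two experiments are within total variation distance $\ell^C(e^{-ck}+n^{-1/2})$, uniformly in $u$. This is smaller than every power of $1/\ell$.

Projecting an estimator onto $[-V_nu_0,V_nu_0]$ does not increase its risk on this family. After projection, $n$ times its squared error is at most $\ell^C$. Its normalized risks in the two experiments therefore differ by $o(1)$.

### B.4 The information bound

In the auxiliary experiment, reveal all the independent summands of each observation. This can only reduce the minimax risk. The Fisher information of $\Lambda_z$ about $z$ is $(1-\pi_0)/(1-z^2)\le\epsilon_1/(1-z^2)$. Since $T_1\omega_n^2=n\omega_n$, the total information about $u$ is uniformly at most
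$$
\mathcal I_n=(1+o(1))\,n\{(1+\omega_n)(1+\epsilon_1L^2)+\tau_0^2\}=(1+o(1))\,nV_n .
$$
Apply the van Trees inequality [5] with the prior density $u_0^{-1}\cos^2(\pi u/(2u_0))$. It shows that every estimator of $u$ has maximum mean squared error at least $(\mathcal I_n+\pi^2/u_0^2)^{-1}$. As $u_0^{-2}=o(n)$ and $\Delta_1=V_nu$, we get $R_n(\epsilon)\ge(1-o(1))V_n$. Finally,
$$
\epsilon_1L^2\sim(1-\gamma)^5(1+\gamma)^{-2}\{v_n(\epsilon)-1\}.
$$
Letting $\gamma\downarrow0$ proves the theorem when $\epsilon\ge\ell^{-2}$.

If $\epsilon<\ell^{-2}$, then $v_n(\epsilon)\to1$. Repeat Sections B.3 and B.4 with $g=f$, $J=0$, $\epsilon_1=0$ and $\nu=0$. The two experiments now coincide, and the bound obtained is $\tau_0^2+1+\omega-o(1)$. Again let $\gamma\downarrow0$. $\square$

## Appendix C. Proof of Theorem 5.1

Take $\sigma=1$, fix $\gamma\in(0,1)$, and put $k_\epsilon=2\log(1/\epsilon)/\log\log(1/\epsilon)$. We must show that $b$ and $b^*$ are both asymptotic to $\epsilon\sqrt{2k_\epsilon}$. Clearly $b\le b^*$.

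Let $H_j$ be the Hermite polynomials, orthonormal in $L^2(f)$. If $\nu$ is a signed measure on $[-B,B]$ with moments $m_j$, the Hermite generating function gives $f*\nu=f\sum_jm_jH_j/\sqrt{j!}$. By the Cauchy–Schwarz inequality,
$$
\Big\|f*\nu-f\sum_{j\le k}\frac{m_jH_j}{\sqrt{j!}}\Big\|_1\le\|\nu\|\Big(\sum_{j>k}\frac{B^{2j}}{j!}\Big)^{1/2}\le\frac{C^k\|\nu\|}{\sqrt{k!}}.\tag{C.1}
$$
If $k\sim dk_\epsilon$ for a fixed $d>0$, then $\sqrt{k!}=\epsilon^{-d+o(1)}$ and $C^k=\epsilon^{o(1)}$.

### C.1 The upper bound

The following is a form of the Mhaskar–Saff restricted-range inequality; see [14]. We include a short proof.

**Lemma C.1.** *As $k\to\infty$, uniformly over polynomials $P$ of degree at most $k$,*
$$
\int|xP|f\le(1+o(1))\sqrt{2k}\int|P|f .
$$

**Proof.** Put $a=\sqrt{2k}$ and consider the entire function
$$
A(z)=(1-z^2)\,z^kP\big(a(z+z^{-1})/2\big)\,e^{-k(1+z^2)/2}.
$$
Substituting $x=a\cos\vartheta$ gives $\int_0^{2\pi}|A(e^{i\vartheta})|\,d\vartheta=4a^{-1}\int_{-a}^a|P|e^{-x^2/2}dx$.

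Fix $t_0>0$ and apply Cauchy's formula at $z=\pm e^{-t}$, where $t\ge t_0$. For $x=\pm a\cosh t$, it gives
$$
|P(x)|f(x)\le C(t_0)\,a^{-1}e^{k(t-\frac12\sinh2t)}\int|P|f .
$$
Hence the region $|x|\ge a\cosh t_0$ contributes $o(1)\int|P|f$ to $\int|xP|f$. The remaining region contributes at most $a\cosh t_0\int|P|f$. Let $t_0\downarrow0$. $\square$

Suppose $G,G'\in\mathcal G_0$ are compatible with the same law in the larger class. Then $\|f*(G-G')\|_1\le2\epsilon/(1-\epsilon)$. Take $k=\lceil(1+\gamma)k_\epsilon\rceil$, and let $P$ be the polynomial in (C.1) for $\nu=G-G'$. The right side of (C.1) is $o(\epsilon)$, so $\int|P|f\le(2+o(1))\epsilon$.

The two ATEs differ by $m_1=\int xPf$. By Lemma C.1, $|m_1|\le(2+o(1))\epsilon\sqrt{2k}$. The functional that returns the midpoint of the range of compatible ATEs therefore has bias at most $(1+o(1))\epsilon\sqrt{2k}$. Letting $\gamma\downarrow0$ gives the upper bound.

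### C.2 The lower bound

Put $m=\lfloor(1-\gamma)k_\epsilon/2\rfloor$, $k=2m$ and $r=\lfloor\sqrt m\rfloor$. Let
$$
R=r^{-1/2}\sum_{m-r<j\le m}H_j .
$$
Then $\int R^2f=1$. The recurrence $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ gives $\int xR^2f\sim2\sqrt m=\sqrt{2k}$.

Write $P(x)=R(x)^2-R(-x)^2=\sum_jc_jH_j(x)$. Then
$$
\int|P|f\le2,\qquad c_0=0,\qquad c_1\sim2\sqrt{2k},\qquad c_j=0\ \text{ for }j>k .
$$
Gaussian hypercontractivity [9, Chapter 5] states that $\|R\|_{L^4(f)}\le3^{m/2}\|R\|_{L^2(f)}$ for polynomials of degree at most $m$. Thus $|c_j|\le2\cdot3^m$.

Take $2k+1$ equally spaced points spanning $[-\tau,\tau]$. Let $\nu$ be the signed measure on them with moments $\sqrt{j!}\,c_j$ for $0\le j\le2k$. Each Lagrange basis polynomial for these points has a numerator with absolute coefficient sum at most $(1+\tau)^{2k}$. Its denominator has modulus at least $(\tau/k)^{2k}(k!)^2\ge(\tau/e)^{2k}$. Hence $\|\nu\|\le C^k\sqrt{k!}$. Using (C.1) at degree $2k$, we conclude that
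$$
\nu(\mathbb R)=0,\qquad\epsilon\|\nu\|\to0,\qquad\|f*\nu\|_1\le2+o(1).
$$

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\nu$. With $\lambda=(1-\gamma)\epsilon$, put
$$
G_\pm=(1-\lambda\|\nu\|/2)\wedge_0+\lambda\nu_\pm .
$$
For small $\epsilon$, both belong to $\mathcal G_0$. Their means differ by $\lambda c_1$.

It remains to construct the error laws. Since $\|G_--\wedge_0\|\to0$, a Neumann series gives a convolution inverse $G_-^{-1}$ of norm $1+o(1)$. Put $\mu=\lambda\nu*G_-^{-1}$. Then
$$
G_+=G_-*(\wedge_0+\mu),\qquad\mu(\mathbb R)=0,\qquad\|\mu\|\to0 .
$$
The negative part of $f*\mu$ has mass $\frac12\|f*\mu\|_1\le(1+o(1))\lambda$. We may therefore choose a positive measure $A_0$ of mass $\epsilon(1-\|\mu\|)$ that dominates it. The measure $A=\sum_{j\ge0}A_0*|\mu|^{*j}$ has mass $\epsilon$ and satisfies $A-A*|\mu|=A_0$. Define
$$
F_+=(1-\epsilon)f+A,\qquad F_-=F_+*(\wedge_0+\mu).
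$$
Both have mass one, and
$$
F_--(1-\epsilon)f=(1-\epsilon)f*\mu+A+A*\mu\ \ge\ -A_0+A-A*|\mu|=0 .
$$
Hence $F_\pm\in\mathcal F_\epsilon$, and $F_+*G_+=F_-*G_-$. Every functional takes the same value at these two models, so
$$
b(\epsilon)\ge\lambda c_1/2\sim(1-\gamma)^{3/2}\epsilon\sqrt{2k_\epsilon}.
$$
Letting $\gamma\downarrow0$ completes the proof. $\square$

## References

1. Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. Semiparametric estimation of treatment effects in randomized experiments. arXiv:2109.02603.
2. Berry, M. V. (1994). Faster than Fourier. In *Quantum Coherence and Reality*. World Scientific.
3. Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.
4. Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
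5. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
6. Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.
7. Hsiao, C., Ching, H. S. and Wan, S. K. (2012). A panel data approach for program evaluation. *J. Appl. Econometrics* 27.
8. Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
9. Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
10. Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* 37.
11. Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
12. Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
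13. Li, K. T. and Bell, D. R. (2017). Estimation of average treatment effects with panel data: asymptotic theory and implementation. *J. Econometrics* 197.
14. Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3.
15. Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7.
16. Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* 23.
17. Roychowdhury, S., Ganguly, I. and Ghosh, A. (2021). Robust estimation of average treatment effects from panel data. arXiv:2112.13228.
18. Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
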